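# On a Square-Root Law for Arbitrary Ignorance of Stragglers with Linear Gradient Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that each of $n$ workers stores at most $c$ of $n$ dataset partitions and uploads one linear combination of their gradients. From any $w$ workers, the master wants the exact sum of as many gradients as possible. Ignore-straggler gradient coding (IS-GC) guarantees at most $w+c-1$ gradients, although its best case is about $\min(cw,n)$. In this paper, we propose prefix repetition (PR), which gives workers nested sets of partitions and lets the master subtract their messages. For every $c$ above an absolute constant and every $n\ge c$, one PR code recovers $\Omega(\min(\sqrt c\,w,\sqrt{nw}))$ gradients from any $w$ workers, simultaneously for all $w$. When the number $s$ of stragglers is at most a small constant fraction of $n$, the same code misses only $O(s/\sqrt c)$ gradients. Decoding takes polynomial time. We also prove a converse for all linear codes with one message per worker. For $n\ge c^2$, the smallest factor within which one code can stay of $\min(cw,n)$ for all $w$ is $\Theta(\sqrt c)$, whereas this factor is $c$ for IS-GC.**

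## I. Introduction

Large models are usually trained by evaluating gradients in parallel. The dataset is divided into partitions $D_1,\ldots,D_n$ with gradients $g_1,\ldots,g_n$. These are computed by $n$ *workers* and aggregated by a *master*. Slow workers, called *stragglers*, hold up the aggregation.

Gradient coding (GC) [1] stores $c$ partitions on each worker, which uploads one linear combination of their gradients. The full sum survives any $c-1$ stragglers, but nothing is promised beyond that. Su, Sukhnandan and Li [2] removed this restriction with ignore-straggler gradient coding (IS-GC). Their master may stop after any number $w$ of workers, and it obtains a partial sum $\sum_{j\in I}g_j$. Theorems 10 and 11 of [2] give

$$c\cdot\min(\lceil w/c\rceil,\lfloor n/c\rfloor)\;\le\;|I|\;\le\;c\cdot\min(w,\lfloor n/c\rfloor).\tag{1}$$

The guarantee on the left is at most $w+c-1$, while training without any replication already recovers $w$ gradients. In the worst case, then, multiplying the load by $c$ brings only an additive gain.

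The loss comes from conflicts, since two messages that share a gradient cannot be added. However, they can sometimes be subtracted. Suppose that four workers send

$$g_1+g_2,\qquad g_1+g_2+g_3,\qquad g_1+g_4,\qquad g_1+g_4+g_5.$$

Every two of these conflict, so addition recovers at most three gradients. The difference of the last two is $g_5$, which can be added to the second message to recover four.

In this paper, we develop this idea into a placement scheme called *prefix repetition* (PR). We prove that there are absolute constants $c_0$ and $\kappa>0$ such that, whenever $c_0\le c\le n$, a single PR code has the following two properties.

- For every $w$, any $w$ workers yield the exact sum of at least
$$\kappa\min(\sqrt c\,w,\sqrt{nw})=\kappa\sqrt{w\cdot\min(cw,n)}$$
gradients (Theorem 6). For $c\le w\le n/c$, this improves the guarantee in (1) by a factor of order $\sqrt c$.
- With any $s\le\kappa n$ stragglers, at most $\sqrt c\,\lfloor 10s/c\rfloor$ gradients are missing (Theorem 7). The corresponding number in (1) is $c\lfloor s/c\rfloor$ when $c\mid n$.

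We further show that the factor $\sqrt c$ is optimal for $n\ge c^2$. Every linear code with one message per worker falls short of $\min(cw,n)$ by a factor of at least $\sqrt{c/5}$ for some $w$. Among codes whose shortfall is $O(\sqrt c)$ for all $w$, PR is optimal up to a constant factor at every $w$ between $c$ and $n/c$ (Theorem 9).

The improvement is asymptotic in $c$, and we have not optimized the constants. The placement is found by a random choice, after which the guarantees hold for every set of stragglers.

## II. Related Work

GC was introduced by Tandon *et al.* [1], together with fractional repetition (FR) and cyclic repetition (CR). Binary codes for full recovery without divisibility conditions are given in [4], [5]. Nested gradient codes [6] adapt to the number of stragglers while recovering the full sum, and pipelined GC [7] reuses stale gradients. Approximate GC [8]–[10] bounds the $\ell_2$ error of a weighted sum, which need not be the sum over any subset of partitions.

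The work closest to ours, besides [2], is that of Sarmasarkar, Lalitha and Karamchandani [3], who formulated worst-case partial recovery for a prescribed number of stragglers. In our notation, their cyclic code with one message recovers $w+c-1$ gradients when this number is at most $n$ and divisible by $c$. Their codes of minimum load use many messages per worker. Partial recovery by peeling appears in [11] for random stragglers and in [12] with multiple messages. We know of no earlier one-message code that works for all $w$ and exceeds the worst-case guarantee in (1) by an unbounded factor.

Several of our tools are known. The conflict graph is from [2], and decoding within one copy of the dataset is the principle behind FR [1], [4], [5]. Our greedy rule is a version of the weighted independent set algorithm of Sakai, Togasaki and Yamazaki [13]. Peeling and its analysis through stopping sets come from erasure coding [14], [15]. Our union bounds are of the kind used to show that random graphs expand [16].

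## III. Background: Ignore-Straggler Gradient Coding

A *code of load $c$* is a real $n\times n$ matrix $A$ with at most $c$ nonzero entries in each row. Worker $W_i$ sends $\sum_jA_{ij}g_j$, and $J_i$ denotes the support of row $i$.

For a set $W'$ of workers, let $R(W')$ be the largest $|I|$ such that the indicator vector $\mathbf 1_I$ lies in the span of their rows. We define

$$R(w)=\min_{|W'|=w}R(W'),\qquad \rho=\max_{1\le w\le n}\frac{\min(cw,n)}{R(w)}.$$

No $w$ workers store more than $\min(cw,n)$ partitions. The *recovery ratio* $\rho$ measures how far a code can fall below this limit when $w$ is arbitrary. It is infinite if $R(1)=0$.

In IS-GC, every worker sends the sum of exactly $c$ gradients, and the master adds messages with disjoint supports. We first show that both choices must change in order to gain a power of $c$.

**Theorem 1.** *Suppose that each worker sends $\sum_{j\in J_i}g_j$, where $1\le|J_i|\le c\le n$.*

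*(a) If $|J_i|=c$ for all $i$, then $R(c)\le c$.*

*(b) If the master only adds messages with disjoint supports, then some set of $w$ workers, $1\le w\le c$, yields at most $(1+\ln c)w$ gradients.*

*Proof.* Since $\sum_p\sum_{i:p\in J_i}1/|J_i|=n$, some partition $p$ satisfies $\sum_{i:p\in J_i}1/|J_i|\ge1$. Let $b_1\le\cdots\le b_d$ be the loads of the workers that store $p$.

In (a), we have $d\ge c$. Take $c$ of these workers and suppose that $\mathbf 1_I=\sum_i\lambda_i\mathbf 1_{J_i}$. Coordinate $p$ gives $\sum_i\lambda_i\le1$. Summing all coordinates gives $|I|=c\sum_i\lambda_i\le c$.

In (b), the first $j$ of these workers conflict pairwise, so they yield at most $b_j$ gradients. If $d\ge c$, take $j=c$. Otherwise, some $j$ has $b_j\le(1+\ln c)j$, because $\sum_j1/b_j\ge1$ and $\sum_{j\le d}1/j\le1+\ln c$. □

By (1) and Theorem 1(a), IS-GC has $\rho=c$ when $n\ge c^2$, even if its decoder is replaced by the best linear one.

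## IV. Prefix Repetition

### A. Placement

Throughout the construction and its analysis, we assume $c_0\le c\le n$. Let

$$q=\lfloor\sqrt c/2\rfloor,\qquad N=2q\lfloor n/(2q^2)\rfloor.$$

We will use finitely many inequalities in $q$ alone that hold for large $q$, and we choose $c_0$ so that all of them hold. In particular,

$$4q^2\le c\le5q^2,\qquad n/2<qN\le n.\tag{2}$$

We group the partitions into $N$ disjoint *bundles*, each containing between $q$ and $2q$ partitions. The gradient of a bundle is the sum of the gradients of its partitions.

We then form $q$ *layers*. A layer is a row of $N$ *slots* holding the $N$ bundles in some order. The orders are chosen in Sec. V-A. Each layer is cut into $N/q$ *blocks* of $q$ consecutive slots, so there are $N$ blocks in all. In each layer, the first block is paired with the second, the third with the fourth, and so on. We write $B'$ for the partner of a block $B$.

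For every block $B$ and every $i=1,\ldots,q$, the *task* $(B,i)$ consists of all bundles in $B'$ and those in the first $i$ slots of $B$. There are $qN$ tasks. By (2), we can give one task to each worker so that every task is assigned once or twice.

Each worker sends the plain sum of the gradients in its task. Its load is at most $(2q)^2\le c$. It is also at least $q^2\ge c/5$, so even one worker yields $c/5$ gradients.

### B. Conflict Graph of Segments

A task is *received* if some worker in $W'$ performs it, and *missing* otherwise. A block $B$ is *active* if some task $(B,i)$ is received.

Let $(B,i_1),\ldots,(B,i_k)$ be the received tasks of an active block, with $i_1<\cdots<i_k$. Subtracting the message of $(B,i_j)$ from that of $(B,i_{j+1})$ gives the sum over slots $i_j+1,\ldots,i_{j+1}$ of $B$. We call this set of slots a *segment*. The length $|\sigma|$ of a segment $\sigma$ is its number of slots.

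Let $\mathcal S$ be the set of segments, let $m=|\mathcal S|$, and let $L$ be the number of active blocks. Exactly $L+m$ tasks are received, so

$$L+m\ge w/2.\tag{3}$$

Different segments have no slot in common, but segments in different layers may contain a common bundle. In that case they *conflict*.

For $\mathcal F\subseteq\mathcal S$, let $\deg\sigma$ be the number of other members of $\mathcal F$ that conflict with $\sigma$. The function GREEDY$(\mathcal F)$ scans $\mathcal F$ in nonincreasing order of $|\sigma|/(\deg\sigma+1)$ and keeps each segment that conflicts with none kept before. It returns the bundles of the kept segments. The master obtains their total gradient by addition.

**Theorem 2** (cf. [13])**.** *Let $P$ be the output of* GREEDY$(\mathcal F)$*. Every member of $\mathcal F$ contains a bundle of $P$, and*

$$|P|\ge\sum_{\sigma\in\mathcal F}\frac{|\sigma|}{\deg\sigma+1}.$$

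*Proof.* Each segment is kept or conflicts with an earlier kept segment, which proves the first claim. Charge its term in the sum to itself in the first case, and to that earlier segment in the second. A kept segment $\sigma$ receives at most $\deg\sigma+1$ charges, each at most $|\sigma|/(\deg\sigma+1)$. □

### C. Decoding Algorithm

A bundle is *heavy* if it lies in at least $q^{1/6}$ segments of $\mathcal S$. A segment is *long* if its length is at least $q^{3/4}$, and *clean* if it is long and contains no heavy bundle.

Alg. 1 forms several candidate sums and returns the best. In Line 2, blocks of the same layer and parity belong to different pairs, so their tasks are disjoint. The algorithm runs in time polynomial in $n$ and only adds and subtracts gradient vectors.

**Algorithm 1** The Decode() function for PR.

```
1: Form the set S of segments and their gradient sums
2: Choose the layer and the block parity (odd or even) with the most
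   active blocks; the sum of one received task from each of these
   blocks is a candidate
3: GREEDY(S) is a candidate
4: Sort the clean segments by nondecreasing length; for every j,
   GREEDY applied to the first j of them is a candidate
5: Mark every bundle as unknown
6: while a received task or a segment has exactly one unknown bundle do
7:     Compute the gradient of that bundle and mark it as known
8: end while
9: The sum over all known bundles is a candidate
10: return the candidate that covers the most partitions
```

## V. Theoretical Analysis

In this section, we first choose the orders of the layers. We then bound the number of gradients recovered by Alg. 1, and finally prove the converse.

### A. Choice of the Layers

We order the $q$ layers independently and uniformly at random.

A *run* is a nonempty set of consecutive slots in one block. There are at most $Nq^2$ runs. For a set $P$ of bundles and a set $U$ of slots, let $h(P,U)$ be the number of slots of $U$ that hold a bundle of $P$.

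**Theorem 3.** *With probability at least $3/4$, the following holds for every set $P$ of bundles and every union $U$ of $r$ distinct runs. If $k=h(P,U)\ge1$, then*

$$k\ln\frac{kN}{e|P||U|}\le|P|\ln\frac{9N}{|P|}+r\ln\frac{9Nq^2}{r}.\tag{4}$$

*Proof.* Fix $P$ with $|P|=a\ge1$, and fix the $r\ge1$ runs. Any $k$ given slots all hold bundles of $P$ with probability at most $(a/N)^k$. Hence

$$\Pr[h(P,U)\ge k]\le\binom{|U|}{k}\Big(\frac aN\Big)^k\le\Big(\frac{ea|U|}{kN}\Big)^k.$$

Apply this to the least positive integer $k$ that violates (4). It shows that (4) fails for our choice with probability at most $(a/(9N))^a\,(r/(9Nq^2))^r$.

There are at most $(eN/a)^a(eNq^2/r)^r$ choices with given $a$ and $r$. The total probability of failure is therefore at most $\big(\sum_{a\ge1}(e/9)^a\big)^2<1/4$. □

The right side of (4) is positive and increasing in $|P|\le N$ and in $r\le Nq^2$. The left side decreases in $|P|$ and $|U|$, and increases in $k$ wherever it is positive. We may thus replace $k$ by any positive lower bound. On either side, we may also replace $|P|$, $|U|$ and $r$ by upper bounds within these ranges.

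The next property is used only for Lines 5–9. Let $\delta=2^{-10}$, and let $Z$ be a set of $z\ge1$ bundles. A *$Z$-slot* is a slot holding a bundle of $Z$, and there are $qz$ of them.

- We call $Z$ *small* if $z\le\delta N/q$. A $Z$-slot is then *isolated* if it is the only $Z$-slot in its pair of blocks.
- We call $Z$ *medium* if $\delta N/q<z\le\delta^2N$, and we set $t=\lfloor\delta^2N/z\rfloor$, so that $1\le t\le\delta q$. A $Z$-slot is then *isolated* if its position $i$ in its block satisfies $t<i\le q-t$ and no other $Z$-slot of that block is within distance $t$.

**Theorem 4.** *With probability at least $3/4$, every small or medium set $Z$ has at least $qz/2$ isolated slots.*

*Proof.* Fix $Z$ and let $y=qz/N$. In each layer, reveal the slots of the bundles of $Z$ one at a time. Each is uniform among at least $N/2$ free slots.

For small $Z$, call a step *bad* if its slot falls in a pair that contains an earlier $Z$-slot. Given the past, this has probability at most $\beta=4y$.

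For medium $Z$, call a step bad if its slot is among the first or last $t$ of its block, or is within distance $t$ of an earlier $Z$-slot of that block. Given the past, this has probability at most $(2tN/q+2tz)/(N/2)\le8\delta$. In this case we set $\beta=8\delta$.

A slot revealed in a step that is not bad can lose its isolation only through a later bad step. Each bad step affects at most two such slots, since they lie in different pairs for small $Z$ and are more than $t$ apart for medium $Z$. It therefore suffices to have at most $qz/6$ bad steps.

This fails with probability at most $2^{qz}\beta^{qz/6}$. There are at most $(eq/y)^z$ sets of size $z$, so they contribute at most

$$\Big(\frac{eq}{y}(64\beta)^{q/6}\Big)^z$$

to the probability of failure. The base is at most $256eq\cdot4^{1-q/6}$ for small sets and at most $(eq/\delta)2^{-q/6}$ for medium sets. Both are at most $1/5$ for large $q$, and $\sum_{z\ge1}5^{-z}=1/4$. □

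With probability at least $1/2$, both properties hold. From now on, PR denotes one fixed code with both properties.

### B. Recovered Gradients

Line 2 recovers many gradients when many blocks are active. When few blocks are active, there are many segments, and the next theorem shows that Line 3 or Line 4 succeeds.

**Theorem 5.** *Let $W'$ be nonempty. Let $X$ be the maximum of $L$ and the numbers of bundles in the candidates of Lines 3 and 4. Then, with $K=10^6$,*

$$m\le KX(1+qX/N).$$

*Proof.* The number $X$ is an integer with $1\le X\le N$. Write $x=X/N$ and $\tau=m/X$, and suppose that $\tau>K(1+qx)$.

Let $P$ be the candidate of Line 3, so $|P|\le X$. By Theorem 2, every segment contains a bundle of $P$. Let $U_0$ be the union of all segments. The segments of one block together form one run, so $U_0$ is a union of at most $X$ runs and $|U_0|\le qX$.

*Step 1: the range of $x$.* Since $h(P,U_0)\ge m$, inequality (4) gives

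$$\tau\ln\frac{\tau}{eqx}\le2\ln\frac{9q}{x}.$$

If $x\le q^{-2}$, the left side is at least $(\tau/2)\ln(1/x)$ and the right side is at most $5\ln(1/x)$. If $qx\ge\ln q$, the left side is at least $K\ln q$ and the right side is at most $6\ln q$. Both cases are impossible. Hence

$$q^{-2}<x<(\ln q)/q.\tag{5}$$

In particular, $\ln(9N/X)\le3\ln q$ and $\ln(9Nq^2/X)\le5\ln q$.

Now consider any set $Q$ of bundles and any union $U$ of $r$ runs. On the right side of (4), replace $|Q|$ and $r$ by $\max(|Q|,X)$ and $\max(r,X)$. For $0<k\le h(Q,U)$, we obtain

$$k\ln\frac{kN}{e|Q||U|}\le(3|Q|+5r+8X)\ln q.\tag{6}$$

*Step 2: more than $m/100$ segments are long.* Suppose not, and let $U$ be the union of the segments that are not long. Deleting a segment increases the number of runs by at most one, so $U$ is a union of at most $X+m/100$ runs. Moreover, $|U|\le mq^{3/4}$ and $h(P,U)\ge m/2$.

Apply (6) with $Q=P$ and $k=m/2$. By (5), the argument of the logarithm on the left is at least

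$$\frac{1}{2exq^{3/4}}\ge\frac{q^{1/4}}{2e\ln q}\ge q^{1/5}.$$

Thus $m/10\le16X+m/20$. This gives $\tau\le320$, a contradiction.

*Step 3: many segments are clean.* Let $H$ be the set of heavy bundles and let $k=h(H,U_0)$. Then $k\ge q^{1/6}|H|$, and at most $k$ segments contain a heavy bundle.

If $H$ is nonempty, apply (6) to $H$ and $U_0$. The argument of the logarithm is at least $q^{1/6}/(eqx)\ge q^{1/7}$, so

$$k/7\le3kq^{-1/6}+13X.$$

For large $q$ this gives $k\le182X$, which also holds if $H$ is empty. The number of clean segments is therefore at least

$$m/100-182X\ge m/200+X.$$

*Step 4: clean segments have few conflicts.* Let $\mathcal F$ consist of the first $X$ clean segments in the order of Line 4. Let $u$ be their total length and $\ell$ their largest length.

At least $m/200$ segments have length at least $\ell$, and all of them lie in $U_0$. Hence $\ell\le200q/\tau\le200/(Kx)$. With $\mu=u/N$, we have

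$$\mu\le\frac{X\ell}{N}\le\frac{200}{K},\qquad u\ge Xq^{3/4},\qquad \ell\le q.\tag{7}$$

Let $d(p)$ be the number of members of $\mathcal F$ that contain the bundle $p$. These members are clean, so $d(p)<q^{1/6}$. For $d\ge2$, let $a_d$ be the number of bundles with $d(p)\ge d$.

If $a_d>0$, apply (4) to these bundles and the union of $\mathcal F$, with $k=da_d$ and $r=X$. This gives

$$da_d\ln\frac{d}{e\mu}\le a_d\ln\frac{9N}{a_d}+5X\ln q.$$

Since $d/e\ge1/2$, it follows that

$$a_d\ln\frac{a_d}{9N(2\mu)^d}\le5X\ln q.$$

Either the logarithm on the left is at most $1$, or $a_d\le5X\ln q$. In both cases,

$$a_d\le9eN(2\mu)^d+5X\ln q.$$

We can now bound the degrees in the conflict graph of $\mathcal F$:

$$\begin{aligned}
\sum_{\sigma\in\mathcal F}(\deg\sigma+1)&\le X+\sum_pd(p)(d(p)-1)\\
&=X+\sum_{2\le d<q^{1/6}}2(d-1)a_d\\
&\le X+\frac{18eN(2\mu)^2}{(1-2\mu)^2}+5Xq^{1/3}\ln q\\
&\le\frac{200u^2}{N}+Xq^{2/5}.
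\end{aligned}$$

GREEDY$(\mathcal F)$ is a candidate of Line 4, so it has at most $X$ bundles. By Theorem 2 and the Cauchy–Schwarz inequality,

$$X\ge\sum_{\sigma\in\mathcal F}\frac{|\sigma|}{\deg\sigma+1}\ge\frac{u^2}{\ell\sum_{\sigma\in\mathcal F}(\deg\sigma+1)}.$$

Combining the last two bounds with (7) gives

$$1\le\frac{200X\ell}{N}+\frac{X^2\ell q^{2/5}}{u^2}\le\frac{40000}{K}+q^{-1/10}<1,$$

a contradiction. □

We now obtain the main result. Let $\kappa=2^{-25}$.

**Theorem 6.** *Let $c_0\le c\le n$. For every $w$ with $1\le w\le n$ and every set of $w$ workers, Alg. 1 applied to PR recovers the sum of at least $\kappa\min(\sqrt c\,w,\sqrt{nw})$ gradients.*

*Proof.* Line 2 adds at least $L/(2q)$ disjoint tasks, each with more than $q$ bundles. Hence some candidate has at least $X/2$ bundles, and so at least $qX/2$ partitions.

By (3) and Theorem 5,

$$w/2\le(K+1)(X+qX^2/N).$$

With $K'=4(K+1)$, either $X\ge w/K'$ or $X\ge\sqrt{wN/(K'q)}$. By (2),

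$$\frac{qX}{2}\ge\min\Big(\frac{\sqrt c\,w}{2\sqrt5\,K'},\ \frac{\sqrt{nw}}{2\sqrt{2K'}}\Big)\ge\kappa\min(\sqrt c\,w,\sqrt{nw}).\qquad\square$$

### C. Recovery with Few Stragglers

When most workers respond, the relevant quantity is the number of missing gradients. The same code reduces it by a factor of order $\sqrt c$ for $c\le s\le\kappa n$.

**Theorem 7.** *Let $c_0\le c\le n$. With any $s\le\kappa n$ stragglers, Alg. 1 applied to PR recovers the sum of at least $n-\sqrt c\,\lfloor10s/c\rfloor$ gradients. In particular, it recovers the full sum if $s\le\kappa n$ and $s<c/10$.*

*Proof.* At most $s$ tasks are missing. Let $Z$ be the set of bundles still unknown after Line 8, and assume $z=|Z|\ge1$. No received task and no segment contains exactly one bundle of $Z$.

First suppose that $z>\delta^2N$. At most $N$ of the $Z$-slots are first in their blocks, and $N\le qz/2$ for large $q$. For a $Z$-slot at position $i\ge2$ of a block $B$, one of $(B,i-1)$ and $(B,i)$ is missing, since otherwise this slot alone is a segment. Each task is counted at most twice, so $s\ge qz/4>\delta^2qN/4$.

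Next suppose that $Z$ is medium, and consider an isolated slot at position $i$ of $B$. Either all of $(B,i-t),\ldots,(B,i-1)$ or all of $(B,i),\ldots,(B,i+t-1)$ are missing. Otherwise the slot lies in a segment with no other $Z$-slot. Isolated slots of a block are more than $t$ apart, so each task is counted at most twice. Theorem 4 gives $s\ge tqz/4\ge\delta^2qN/8$.

By (2), both cases give $s>\delta^2n/16>\kappa n$. Hence $Z$ is small.

If a block $B$ has an isolated slot, each of the $q$ tasks $(B',i)$ contains exactly one bundle of $Z$ and must be missing. Different isolated slots lie in different pairs, so Theorem 4 gives $s\ge q^2z/2$. By (2), $z\le\lfloor10s/c\rfloor$. Each bundle has at most $2q\le\sqrt c$ partitions, which completes the proof. □

### D. Optimality

We now consider an arbitrary code of load $c$, with any placement and any real coefficients. Good recovery from few workers limits how much data larger sets of workers are guaranteed to store.

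**Theorem 8.** *Suppose that a code of load $c\le n$ has $\gamma=\min_{1\le w\le c}R(w)/w>0$. Then*

$$R(w)\le\frac{4cw+c^2}{\gamma}\qquad\text{for all }1\le w\le n/2.$$

*In particular, $\gamma\le\sqrt{5c}$ if $n\ge2c$.*

*Proof.* Since $R(1)>0$, each row is a nonzero multiple of $\mathbf 1_{J_i}$, with $J_i$ nonempty. We may assume that it equals $\mathbf 1_{J_i}$.

Let $F$ be a nonempty set of at most $c$ workers that store a common partition $p$ and have loads at most $b$. We claim that

$$\Big|\bigcup_{i\in F}J_i\Big|\le b^2/\gamma.\tag{8}$$

Choose a minimal subset $F'\subseteq F$ with the same union. Each worker in $F'$ stores a partition that no other worker in $F'$ stores. If $\mathbf 1_I=\sum_{i\in F'}\lambda_i\mathbf 1_{J_i}$, these partitions force $\lambda_i\in\{0,1\}$, and $p$ forces $\sum_i\lambda_i\le1$. Thus $\gamma|F'|\le R(F')\le b$. The union has at most $b|F'|$ elements, which proves (8).

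Now let $V$ be any set of at least $n/2$ workers. By the averaging used in Theorem 1, some partition $p$ satisfies

$$\sum_{i\in V:\,p\in J_i}\frac1{|J_i|}\ge\frac12.$$

Let $b_1\le\cdots\le b_d$ be the loads of the workers in this sum. Then $b_j^2\le4cj$ for some $j\le\min(d,c)$. Indeed, if $d\ge c/4$, we can take $j=\lceil c/4\rceil$. If $d<c/4$ and no such $j$ exists, then

$$\sum_{j=1}^d\frac1{b_j}<\sum_{j=1}^d\frac1{2\sqrt{cj}}\le\sqrt{d/c}<\frac12,$$

a contradiction. By (8), the first $j$ workers form a group that stores at most $\min(4cj,c^2)/\gamma$ partitions.

We repeatedly select such a group from the workers not yet selected, until at least $w$ workers have been selected. This is possible because $w\le n/2$. The groups before the last contain fewer than $w$ workers, so they store at most $4cw/\gamma$ partitions. The last group stores at most $c^2/\gamma$. Any $w$ of the selected workers therefore give the bound on $R(w)$.

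If $n\ge2c$, taking $w=c$ gives $\gamma c\le R(c)\le5c^2/\gamma$. □

**Theorem 9.** *Let $c\ge c_0$ and $n\ge c^2$. The minimum recovery ratio $\rho^*$ over all codes of load $c$ satisfies*

$$\sqrt{c/5}\le\rho^*\le\sqrt c/\kappa,$$

*and PR satisfies the upper bound. Moreover, every code with $\rho\le C\sqrt c$ has $R(w)\le5C\sqrt c\,w$ for all $c\le w\le n/c$, while PR has $R(w)\ge\kappa\sqrt c\,w$ throughout this range.*

*Proof.* By Theorem 6, PR has $R(w)\ge\kappa\sqrt c\,w$ for $w\le n/c$ and $R(w)\ge\kappa n/\sqrt c$ for $w\ge n/c$. Its recovery ratio is thus at most $\sqrt c/\kappa$.

Now consider any code with finite $\rho$. Since $cw\le n$ for $w\le c$, we have $\gamma\ge c/\rho>0$. Theorem 8 gives $\rho\ge c/\gamma\ge\sqrt{c/5}$. If $\rho\le C\sqrt c$, then $\gamma\ge\sqrt c/C$, and Theorem 8 gives $R(w)\le5cw/\gamma\le5C\sqrt c\,w$ for $c\le w\le n/c$. □

## VI. Conclusion

In this paper, we have presented PR, which keeps the plain-sum encoding, the single message and the load bound of IS-GC, and adds nested placements and subtraction at the master. For large $c$ and $n\ge c^2$, it lowers the recovery ratio from $c$ to $\Theta(\sqrt c)$, which is optimal among linear codes with one message per worker.

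The converse concerns one code used for all $w$, and it does not limit codes tuned to a single $w$. We have not determined the best guarantee for $w>n/c$. We have also not shown that PR includes all partitions equally often under random stragglers, which the convergence analysis in [2] requires. An explicit placement with this symmetry and with practical constants remains open.
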